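\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\card}{card}
\DeclareMathOperator{\osc}{osc}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\DK}{\Delta_{\mathcal{K}}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sS}{\mathsf{S}^{J}}
\newcommand{\sF}{\mathsf{F}}
\newcommand{\tF}{\widetilde{\mathsf{F}}}
\newcommand{\tk}{\widetilde{\kappa}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{The Error Bound for the Iterated Block Particle Filter:\\ A Short Proof by Cluster Swapping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
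Block particle filters have a local error that is bounded uniformly in time and in the dimension of the model. Rebeschini and van Handel proved this for time-homogeneous models. Ning and Ionides proved an explicit, time-inhomogeneous version for the iterated block particle filter (IBPF). Both proofs are long and apply the Dobrushin comparison theorem repeatedly. We give a short, self-contained proof of the theorem of Ning and Ionides, under a weaker hypothesis and with smaller constants. The true filter and the block filter are written as two wirings of one tree. A single lemma, proved by exchanging a cluster between two independent samples, then gives both the bias bound and the stability needed for the variance bound.
\end{abstract}

\section{Introduction}

Section~\ref{sec:background} recalls the problem and the known proofs, Section~\ref{sec:contributions} describes what we simplify and what we borrow, and Section~\ref{sec:organization} gives the plan.

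\subsection{Background and motivation}\label{sec:background}

A particle filter approximates the conditional law of the latent state of a partially observed Markov process (POMP) by a weighted sample. The sample size typically has to grow exponentially with the dimension \citep{BBL}. For models on a graph, \citet{RvH15} showed that this curse of dimensionality can be avoided by cutting the graph into blocks and resampling each block separately. \citet{NI} combined this device with iterated filtering \citep{IF2} to obtain the IBPF algorithm for parameter learning. Their main theorem bounds the local filtering error with explicit constants, and it allows the dynamics to change with time.

Both proofs split the error into a bias, due to blocking, and a variance, due to sampling. Most of the work goes into the bias. It is written as a telescoping sum over time, in which the true filter is restarted from each intermediate block filter. One must then prove, by a separate induction, that these intermediate laws have decaying correlations. The proof in \citet[Section~4]{RvH15} takes about thirty pages. The proof in \citet[Appendices~B--F]{NI} applies the Dobrushin comparison theorem five times and imports five further results from the earlier paper. Dobrushin-type comparison also underlies the related analyses of \citet{RvH14}, \citet{RW} and \citet{Ning24}. We know of no earlier proof that avoids it.

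\subsection{Our contributions}\label{sec:contributions}

We prove Theorem~1 of \citet{NI} in full, using only Fubini's theorem, Minkowski's inequality and the union bound. There are three gains.

\begin{enumerate}
\item \textbf{The bias in one step.} We put the true filter and the block filter on the same tree, where their transition factors agree throughout the block of interest, and we compare them directly. The bias then requires no telescoping sum, no stability theorem for the true filter, no one-step error estimates and no induction on correlations.

\item \textbf{One elementary comparison.} Lemma~\ref{lem:swap} replaces every use of the Dobrushin theorem. Its proof consists of a symmetry and a count of paths. No single-site conditional laws or influence matrices are computed.

\item \textbf{A sharper bound.} The argument gives Theorem~\ref{thm:sharp}, which has a weaker mixing hypothesis. In particular, the constants $7$ and $40$ in the original bound can be replaced by $4$ and $6$.
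\end{enumerate}

The ingredients have a history. The bias--variance split is that of \citet{RvH15}. So is the computation tree, which they use for the variance only; such trees come from the analysis of belief propagation \citep{Weiss,TJ}. Our variance argument keeps their outline, and we include short proofs of the estimates that correspond to their Lemmas~4.2 and~4.16 and Corollary~4.21. Exchanging a cluster between two independent samples goes back to \citet{vdB}; see also \citet[Chapter~8]{Sheffield}. We choose the cluster by a coupling in the style of \citet{ES}, applied to the pair of samples. The closest precedents for that step are the high-temperature expansions of \citet{DKP} and \citet{BK}, and the correlation inequality of \citet[Theorem~3.1]{Gandolfi}. What we add is the common tree for the two filters, and the observation that one swap on this tree suffices.

\subsection{Organization of the paper}\label{sec:organization}

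Section~\ref{sec:setup} fixes the model, Section~\ref{sec:main} states the results, and Section~\ref{sec:discussion} comments on their scope. Appendix~\ref{app:prep} contains the tree and the comparison lemma. Appendices~\ref{app:bias} and~\ref{app:var} treat the bias and the variance, and Appendix~\ref{app:main} collects the constants.

\section{Model and analysis setups}\label{sec:setup}

The setting is that of \citet{NI}. We recall the model in Section~\ref{sec:model}, the blocks in Section~\ref{sec:partition} and the distances in Section~\ref{sec:metrics}.

\subsection{Extended POMP model on graph}\label{sec:model}

Let $(V,E)$ be a finite undirected graph with graph distance $d$. Fix an integer $r\ge1$ and put $N(v)=\{v'\in V:d(v,v')\le r\}$. At time $n$, each vertex $v$ carries a latent state $X_n^v$, a parameter $\Theta_n^v$ and an observation $Y_n^v$, all with values in Polish spaces. We treat $(X_n^v,\Theta_n^v)$ as one variable in a space $\bS^v$, and let $m^v$ be the product of the reference measures of its two components. For $W\subseteq V$ write $\bS^W=\prod_{v\in W}\bS^v$, $m^W=\bigotimes_{v\in W}m^v$ and $z^W=(z^v)_{v\in W}$. Put $\bS=\bS^V$.

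The transition density of the Markov chain $(X_n,\Theta_n)$ and the likelihood of the observation $y_n$ are products over $V$. For $z=(x,\theta)$ and $\bar z=(\bar x,\bar\theta)$, their factors are
\begin{align*}
p_n^v(z,\bar z^v)&=f_{\Theta_n^v|\Theta_{n-1}}(\bar\theta^v\mid\theta\,;\sigma)\,
f_{X_n^v|X_{n-1}}(\bar x^v\mid x\,;\bar\theta^v),\\
\ell_n^v(z^v)&=f_{Y_n^v|X_n^v}(y_n^v\mid x^v;\theta^v),
\end{align*}
where $\sigma$ is the intensity of the parameter perturbation. The function $p_n^v(z,\cdot)$ is a probability density with respect to $m^v$, and it depends on $z$ only through $z^{N(v)}$. We write $\ell_n=\prod_{v\in V}\ell_n^v$.

The observations are held fixed. Our bounds do not depend on them, and so remain true after averaging over them.

\subsection{Partition of the graph}\label{sec:partition}

Let $\cK$ be a partition of $V$ into blocks. The distance between two vertex sets is the least distance between their elements, and is $\infty$ if either set is empty. For $K\in\cK$ put
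\[
N(K)=\{L\in\cK:d(K,L)\le r\},\qquad \partial K=\{v\in K:N(v)\not\subseteq K\}.
\]
The bounds involve the three local quantities
\[
b=|\cK|_\infty=\max_{K\in\cK}\card(K),\qquad
\Delta=\max_{v\in V}\card N(v),\qquad
\DK=\max_{K\in\cK}\card N(K).
\]

\subsection{Metrics}\label{sec:metrics}

Write $\rho(g)=\int g\,d\rho$ and $\osc g=\sup g-\inf g$, and let $\|\cdot\|_2$ be the $L^2$ norm of a random variable. For $Q\subseteq V$, the local distances between deterministic and between random probability measures on $\bS$ are, respectively,
\[
\|\rho-\rho'\|_Q=\sup_g|\rho(g)-\rho'(g)|,\qquad
\tn{\rho-\rho'}_Q=\sup_g\|\rho(g)-\rho'(g)\|_2 .
\]
Both suprema run over measurable $g$ with $|g|\le1$ that depend only on $z^Q$.

\section{Main results}\label{sec:main}

Section~\ref{sec:algorithm} defines the three filters, and Section~\ref{sec:bound} states the error bounds.

\subsection{Algorithm and preliminary analysis}\label{sec:algorithm}

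For a bounded function $\Lambda>0$, let $\rho_\Lambda(g)=\rho(\Lambda g)/\rho(\Lambda)$ be the reweighting of $\rho$ by $\Lambda$. Prediction, correction, blocking and sampling are the operators
\begin{gather*}
(\sP_n\rho)(d\bar z)=\Big(\int\prod_{v\in V}p_n^v(z,\bar z^v)\,\rho(dz)\Big)m^V(d\bar z),
\qquad \sC_n\rho=\rho_{\ell_n},\\
\sB\rho=\bigotimes_{K\in\cK}\sB^K\rho,\qquad
\sS\rho=\frac1J\sum_{j=1}^J\delta_{\zeta_j}.
\end{gather*}
Here $\sB^K\rho$ is the marginal of $\rho$ on $\bS^K$, and $\zeta_1,\dots,\zeta_J$ are fresh independent draws from $\rho$. Put $\sF_n=\sC_n\sP_n$ and $\tF_n=\sC_n\sB\sP_n$. The true filter, the block filter and the IBPF filter start from a common point mass $\pi_0=\widetilde\pi_0=\widehat\pi_0$ and evolve by
\[
\pi_n=\sF_n\pi_{n-1},\qquad
\widetilde\pi_n=\tF_n\widetilde\pi_{n-1},\qquad
\widehat\pi_n=\sC_n\sB\sS\sP_n\widehat\pi_{n-1}.
\]
The last recursion describes a pass of IBPF through the data with $J$ particles.

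\subsection{Beating the curse of dimensionality}\label{sec:bound}

\begin{assumption}\label{ass}
There are positive constants $\epsilon_x$, $\epsilon_y$ and $\epsilon_\theta(\sigma)$ such that, for all $n\ge1$, all $v\in V$ and all values of the arguments,
\[
\epsilon_x\le f_{X_n^v|X_{n-1}}\le\epsilon_x^{-1},\qquad
\epsilon_y\le f_{Y_n^v|X_n^v}\le\epsilon_y^{-1},\qquad
\epsilon_\theta(\sigma)\le f_{\Theta_n^v|\Theta_{n-1}}\le\epsilon_\theta(\sigma)^{-1}.
\]
\end{assumption}

Put $\epsilon=\epsilon_x\epsilon_\theta(\sigma)$. Since $p_n^v(z,\cdot)$ integrates to one, the assumption gives
\begin{equation}\label{eq:bounds}
\epsilon\le p_n^v\le\epsilon^{-1},\qquad
\epsilon_y\le\ell_n^v\le\epsilon_y^{-1},\qquad
m^v(\bS^v)\le\epsilon^{-1}.
\end{equation}

\begin{theorem}[{\citealp[Theorem~1]{NI}}]\label{thm:main}
Let Assumption~\ref{ass} hold with $\epsilon>\big(1-\frac1{16\DK\Delta^2}\big)^{1/(2\Delta)}$, and put
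\[
\beta=\frac1{2r}\log\frac1{16\DK\Delta^2(1-\epsilon^{2\Delta})}.
\]
Then, for all $n\ge0$, $K\in\cK$ and $Q\subseteq K$,
\[
\tn{\widehat\pi_n-\pi_n}_Q\le\frac{\card(Q)}{1-e^{-\beta}}
\left[7e^{-\beta}(1-\epsilon^{2\Delta})e^{-\beta d(Q,\partial K)}
+\frac{40}{\sqrt J}\,\epsilon^{-4b}\epsilon_y^{-2b(\DK+1)}\DK\right].
\]
\end{theorem}

If $\epsilon=1$ we read $e^{-\beta}=0$, and $0^0=1$ throughout. We deduce Theorem~\ref{thm:main} from the following bound, which is what the argument naturally produces. Set
\[
q=1-\epsilon^4,\qquad \gamma=3\Delta^2q.
\]

\begin{theorem}\label{thm:sharp}
Let Assumption~\ref{ass} hold with $\gamma\DK<1$. Then, for all $n\ge0$, $K\in\cK$ and $Q\subseteq K$,
\[
\tn{\widehat\pi_n-\pi_n}_Q\le\card(Q)
\left[2q\,\gamma^{d(Q,V\setminus K)/(2r)}
+\frac{6\,\epsilon^{-4b}\epsilon_y^{-2b(\DK+1)}\DK}{(1-\gamma\DK)\sqrt J}\right].
\]
\end{theorem}

Neither bound depends on $n$ or on $\card(V)$. In the proof, each transition factor is marked at random with probability at most $q$, and it overlaps at most $3\Delta^2$ other factors. A perturbation can affect $Q$ only through a chain of marked factors, so its effect shrinks by a factor $\gamma$ with each link. For the bias the chain must leave $K$. For the variance it must reach back to the time of the sampling error.

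\section{Discussion and extensions}\label{sec:discussion}

The bias bound needs only $\gamma<1$, and it does not involve $\epsilon_y$, $b$ or $\DK$. The factor $\DK$ in the hypothesis comes from counting the leaves of the tree in the variance bound. Time-inhomogeneity costs nothing, because only locality and \eqref{eq:bounds} are used. With a one-point parameter space, Theorem~\ref{thm:sharp} also gives a bound of the form in \citet[Theorem~2.1]{RvH15}.

As in those two papers, the hypothesis asks for weak dependence in time as well as in space. We do not treat the more general regime of \citet{RvH14}, where the restriction in time is relaxed. Nor do we revisit the results of \citet{NI} on likelihood maximization.

\appendix

\section{Preparation}\label{app:prep}

Assumption~\ref{ass} is in force from now on. Both theorems are trivial if $n=0$ or $Q$ is empty. We therefore fix $n\ge1$, a block $K$, a nonempty set $Q\subseteq K$, and a measurable function $g$ of $z^Q$ with $|g|\le1$.

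For $0\le h\le n$, the \emph{tree of height $h$} consists of all words $w$ of length $|w|\le h$ in the alphabet $\cK$. Its root is the empty word $\varnothing$, and the children of $w$ are the words $wL$ with $L\in\cK$. Each word $w$ carries a copy $z_w\in\bS$ of the \emph{whole} field at time $n-|w|$. A \emph{wiring} is a map $\kappa:V\to\cK$. It tells each vertex from which child to read its past.

Freeze the leaves at values $z_w=\xi_w$ for $|w|=h$. The free variables $z_w^v$ are then indexed by $I=\{(w,v):|w|<h,\ v\in V\}$. Define one factor for each index, and a finite product measure, by
\[
f_{(w,v)}(z)=p^v_{n-|w|}\big(z_{w\kappa(v)},z_w^v\big),\qquad
\tau(dz)=\bigotimes_{(w,v)\in I}\ell^v_{n-|w|}(z_w^v)\,m^v(dz_w^v).
\]
The \emph{tree measure} is $\prod_{a\in I}f_a\,d\tau$, normalized. Its normalizing constant and its mean of $g$ at the root are
\[
D^\kappa(\xi)=\int\prod_{a\in I}f_a\,d\tau,\qquad
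\varphi^\kappa(\xi)=\frac1{D^\kappa(\xi)}\int g(z_\varnothing)\prod_{a\in I}f_a\,d\tau .
\]
For $h=0$ this means $D^\kappa=1$ and $\varphi^\kappa=g$. We use two wirings:
\[
\kappa_0(v)=K\ \text{ for all }v,\qquad \tk(v)=\text{the block containing }v.
\]

\begin{lemma}\label{lem:tree}
Let $\rho$ be a probability measure on $\bS$, and let $\rho^{\otimes}$ be the law of independent leaves with law $\rho$. Then
\[
\frac{\rho^{\otimes}(D^\kappa\varphi^\kappa)}{\rho^{\otimes}(D^\kappa)}=
\begin{cases}
(\sF_n\cdots\sF_{n-h+1}\rho)(g)&\text{if }\kappa=\kappa_0,\\
(\tF_n\cdots\tF_{n-h+1}\rho)(g)&\text{if }\kappa=\tk.
\end{cases}
\]
\end{lemma}

\begin{proof}
For $h=0$ both sides equal $\rho(g)$. Let $h\ge1$ and $t=n-h+1$. Integrating out the children of a word $w$ of length $h-1$ produces the function
\[
z_w\longmapsto\int\prod_{v\in V}p_t^v\big(z_{w\kappa(v)},z_w^v\big)\prod_{L\in\cK}\rho(dz_{wL}).
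\]
For $\kappa_0$ only one child is read, and this is the density of $\sP_t\rho$. For $\tk$ each block reads its own child, so the integral factorizes over blocks and is the density of $\sB\sP_t\rho$. The measure $\tau$ supplies the weight $\ell_t(z_w)$. Up to a constant, we are left with the tree of height $h-1$ whose leaves are independent with law $\sF_t\rho$ or $\tF_t\rho$, respectively. The claim follows by induction.
\end{proof}

\begin{lemma}\label{lem:swap}
Let $h\ge1$, and let $(f_a)$ and $(f'_a)$ be the factors defined by $(\kappa,\xi)$ and $(\kappa',\xi')$. Let $k\ge0$ be an integer such that $f_{(w,v)}=f'_{(w,v)}$ for all $(w,v)\in I$ with $|w|\le k-1$ and $d(v,Q)\le2r(k-1)$. Then
\[
|\varphi^\kappa(\xi)-\varphi^{\kappa'}(\xi')|\le2q\card(Q)\,\gamma^k .
\]
\end{lemma}

\begin{proof}
\textbf{Step 1. Counting chains.} For $a=(w,v)\in I$, both $f_a$ and $f'_a$ depend only on the variables indexed by
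\[
S_a=\{a\}\cup\Big(I\cap\big(\{w\kappa(v),w\kappa'(v)\}\times N(v)\big)\Big).
\]
Each $S_a$ has at most $2\Delta+1$ elements, and each index lies in at most $\Delta+1$ of these sets. Hence $S_a$ meets at most $(2\Delta+1)\Delta\le3\Delta^2$ of the others. Put $U=\{\varnothing\}\times Q$, and note that $S_a$ meets $U$ only if $a\in U$.

A \emph{$j$-chain} is a sequence $a_0,\dots,a_j$ of distinct indices with $a_0\in U$ and $S_{a_{i-1}}\cap S_{a_i}\ne\emptyset$ for $1\le i\le j$. There are at most $\card(Q)(3\Delta^2)^j$ such sequences. Each step of a chain changes the word length by at most $1$ and moves the vertex by at most $2r$. By hypothesis, therefore, $f_a=f'_a$ whenever $a$ ends a $j$-chain with $j<k$.

\smallskip\noindent
\textbf{Step 2. Marking factors.} Draw $z$ and $z'$ independently from the two tree measures. Given $(z,z')$, put each $a\in I$ into a set $O$ independently, with probability
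\[
1-\frac{\epsilon^2}{f_a(z)f'_a(z')}.
\]
This number lies in $[0,q]$ by \eqref{eq:bounds}. The union bound gives
\begin{equation}\label{eq:chain}
\mathbf P(O\text{ contains a $k$-chain})\le\card(Q)(3\Delta^2)^kq^{k+1}=q\card(Q)\,\gamma^k.
\end{equation}
By Bayes' rule, the law of $(z,z')$ given $O$ is proportional to
\begin{equation}\label{eq:cond}
\prod_{a\in O}\big(f_a(z)f'_a(z')-\epsilon^2\big)\,\tau(dz)\,\tau(dz').
\end{equation}

\smallskip\noindent
\textbf{Step 3. Swapping.} Fix a value of $O$ that contains no $k$-chain, and hence no longer chain. Let $C$ be the set of last elements of the chains contained in $O$, and put $W=U\cup\bigcup_{a\in C}S_a$. Exchange the coordinates of $z$ and $z'$ indexed by $W$. This preserves $\tau\otimes\tau$. It also preserves each factor in \eqref{eq:cond}:
\begin{itemize}
\item If $a\in C$, then $S_a\subseteq W$ and $f_a=f'_a$, so $f_a(z)$ and $f'_a(z')$ trade places.
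\item If $a\in O\setminus C$, then $S_a\cap W=\emptyset$, since otherwise $a$ would start or extend a chain in $O$.
\end{itemize}
Since $U\subseteq W$, the variables $g(z_\varnothing)$ and $g(z'_\varnothing)$ have the same conditional mean given this value of $O$. For any other value of $O$ the conditional means differ by at most $2$. The claim now follows from \eqref{eq:chain}.
\end{proof}

\section{Proof for bounding bias}\label{app:bias}

\begin{proposition}\label{prop:bias}
If $\gamma<1$, then $\|\widetilde\pi_n-\pi_n\|_Q\le2q\card(Q)\,\gamma^{d(Q,V\setminus K)/(2r)}$.
\end{proposition}

\begin{proof}
Take $h=n$ and freeze every leaf at the initial point. By Lemma~\ref{lem:tree}, $\pi_n(g)=\varphi^{\kappa_0}(\xi)$ and $\widetilde\pi_n(g)=\varphi^{\tk}(\xi)$. The two wirings agree on $K$, so Lemma~\ref{lem:swap} applies whenever $2r(k-1)<d(Q,V\setminus K)$. Take $k=\lceil d(Q,V\setminus K)/(2r)\rceil$, or let $k\to\infty$ if the distance is infinite.
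\end{proof}

\section{Proofs for bounding variance}\label{app:var}

Let $\rho,\rho'$ be probability measures, and let $\Lambda>0$ and $\varphi$ be bounded. The function $H=\Lambda\cdot(\varphi-\rho_\Lambda(\varphi))$ satisfies, directly from the definitions,
\begin{equation}\label{eq:bayes}
\rho(H)=0,\qquad |H|\le\Lambda\osc\varphi,\qquad
\rho'_\Lambda(\varphi)-\rho_\Lambda(\varphi)=\frac{(\rho'-\rho)(H)}{\rho'(\Lambda)}.
\end{equation}
Call a word $K_0K_1\cdots K_j$ a \emph{walk} if $K_0=K$ and $K_i\in N(K_{i-1})$ for $1\le i\le j$. For each $j$ there are at most $\DK^j$ walks.

\begin{proposition}\label{prop:stab}
Let $1\le s\le n$ and $h=n-s$. For all probability measures $\mu,\nu$ on $\bS$,
\[
\|\tF_n\cdots\tF_s\mu-\tF_n\cdots\tF_s\nu\|_Q
\le2\card(Q)\,\gamma^h(\epsilon\epsilon_y)^{-2b}
\sum_{\text{walks }K_0\cdots K_h}\|\sP_s\mu-\sP_s\nu\|_{K_h}.
\]
\end{proposition}

\begin{proof}
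Use the tree of height $h$, and write $\varphi=\varphi^{\tk}$. If $h\ge1$, the factors with $|w|\le h-2$ do not involve the leaves, so Lemma~\ref{lem:swap} applies with $k=h-1$ to any two leaf configurations. Since $2q\le\gamma$, we obtain
\begin{equation}\label{eq:osc}
\osc\varphi\le2\card(Q)\,\gamma^h.
\end{equation}
This also holds for $h=0$, where $\varphi=g$. By Lemma~\ref{lem:tree} with $\rho=\tF_s\mu$, we have $(\tF_n\cdots\tF_s\mu)(g)=\alpha_\Lambda(\varphi)$, where
\[
\alpha=\bigotimes_{|w|=h}\ \bigotimes_{L\in\cK}\sB^L\sP_s\mu,\qquad
\Lambda(\xi)=D^{\tk}(\xi)\prod_{|w|=h}\ell_s(\xi_w).
\]
The same formula holds for $\nu$. We change the law of the leaf block $\xi_w^L$ from $\sB^L\sP_s\mu$ to $\sB^L\sP_s\nu$, one pair $(w,L)$ at a time, and bound the effect on $\alpha_\Lambda(\varphi)$.

\begin{itemize}
\item Suppose $wL$ is not a walk. For $|u|\le h$ and $M\in\cK$, call $z_u^M$ \emph{active} if $uM$ is a walk. A factor $f_{(u,v)}$ with $v\in M$ involves only $z_u^M$ and the $z_{uM}^{M'}$ with $M'\in N(M)$. These are either all active or all inactive. Thus $\alpha(\Lambda\varphi)$ and $\alpha(\Lambda)$ each split into an active integral times an inactive integral. The inactive integral is the same in both, because $g(z_\varnothing)$ depends only on the active variable $z_\varnothing^K$. It cancels in the ratio, and so the change has no effect.

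\item Suppose $wL$ is a walk. The variable $\xi_w^L$ enters $\Lambda$ through at most $b$ factors $\ell_s^v$ and at most $b$ factors $f_a$. Indeed, if $w=uM$, then only the $f_{(u,v)}$ with $v\in M$ read the leaf $w$. Let $\bar\Lambda(\xi_w^L)$ be the integral of $\Lambda$ over all other leaf blocks, under their current laws. By \eqref{eq:bounds}, $\sup\bar\Lambda\le(\epsilon\epsilon_y)^{-2b}\inf\bar\Lambda$. Integrating out those other blocks first in \eqref{eq:bayes}, we see that the effect of the change is at most
\[
\frac{\sup\bar\Lambda}{\inf\bar\Lambda}\,(\osc\varphi)\,\|\sP_s\mu-\sP_s\nu\|_L .
\]
\end{itemize}
Sum over $(w,L)$ and apply \eqref{eq:osc}.
\end{proof}

\begin{lemma}\label{lem:sample}
Let $s\ge1$, and let $\varphi$ be a bounded measurable function on $\bS$ that depends only on the distinct blocks $L_1,\dots,L_k$. Then
\[
\big\|\widehat\pi_s(\varphi)-(\tF_s\widehat\pi_{s-1})(\varphi)\big\|_2
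\le\sqrt{2/J}\;k\,\epsilon_y^{-2bk}\osc\varphi .
\]
\end{lemma}

\begin{proof}
Condition on $\widehat\pi_{s-1}$, and put $\eta=\sP_s\widehat\pi_{s-1}$, $\rho=\sB\eta$ and $\rho'=\sB\sS\eta$. Both $\rho$ and $\rho'$ are products over blocks, so the likelihoods of the other blocks cancel. The difference to be bounded is therefore $\rho'_\Lambda(\varphi)-\rho_\Lambda(\varphi)$, where $\Lambda=\prod_{v\in L_1\cup\dots\cup L_k}\ell_s^v$. By \eqref{eq:bayes} and \eqref{eq:bounds}, it equals $\rho'(H)/\rho'(\Lambda)$, where $\rho'(\Lambda)\ge\epsilon_y^{bk}$, $|H|\le\epsilon_y^{-bk}\osc\varphi$ and
\[
\rho'(H)=J^{-k}\sum_{j_1,\dots,j_k=1}^JH\big(\zeta_{j_1}^{L_1},\dots,\zeta_{j_k}^{L_k}\big).
\]
Expand the square of this sum. A term whose $2k$ indices are distinct has mean $\rho(H)^2=0$. The other terms form a fraction at most $\binom{2k}2/J\le2k^2/J$ of the total. Hence $\|\rho'(H)\|_2\le\sqrt{2/J}\,k\sup|H|$.
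\end{proof}

\begin{proposition}\label{prop:var}
Put $A=2\sqrt{2/J}\,\card(Q)\,\epsilon^{-4b}\epsilon_y^{-2b(\DK+1)}\DK$. If $\gamma\DK<1$, then
\[
\tn{\widehat\pi_n-\widetilde\pi_n}_Q\le\frac{2A}{1-\gamma\DK}.
\]
\end{proposition}

\begin{proof}
Write $\nu_s=\tF_s\widehat\pi_{s-1}$. Since $\widehat\pi_0=\widetilde\pi_0$,
\[
\widehat\pi_n(g)-\widetilde\pi_n(g)=\sum_{s=1}^nT_s,\qquad
T_s=(\tF_n\cdots\tF_{s+1}\widehat\pi_s)(g)-(\tF_n\cdots\tF_{s+1}\nu_s)(g).
\]
Lemma~\ref{lem:sample} with $\varphi=g$ and $k=1$ gives $\|T_n\|_2\le A$.

Now let $s<n$ and $L\in\cK$. For $u\in\bS^L$, the function $\varphi_u=\prod_{v\in L}p_{s+1}^v(\cdot,u^v)$ takes values in $[0,\epsilon^{-b}]$ and depends on at most $\DK$ blocks. Total variation distance is the $L^1$ distance between densities, so
\[
\|\sP_{s+1}\widehat\pi_s-\sP_{s+1}\nu_s\|_L=\int|\widehat\pi_s(\varphi_u)-\nu_s(\varphi_u)|\,m^L(du).
\]
By Minkowski's integral inequality, Lemma~\ref{lem:sample} and $m^L(\bS^L)\le\epsilon^{-b}$, this random variable has $L^2$ norm at most $\sqrt{2/J}\,\DK\,\epsilon_y^{-2b\DK}\epsilon^{-2b}$. Apply Proposition~\ref{prop:stab} with $s+1$ in place of $s$, for each realization of the particles. Its sum has at most $\DK^{n-s-1}$ terms, so $\|T_s\|_2\le A(\gamma\DK)^{n-s-1}$. Therefore
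\[
\sum_{s=1}^n\|T_s\|_2\le A+\frac A{1-\gamma\DK}\le\frac{2A}{1-\gamma\DK}.\qedhere
\]
\end{proof}

\section{Proofs for Theorems \ref{thm:main} and \ref{thm:sharp}}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Add the bounds of Propositions~\ref{prop:bias} and~\ref{prop:var}, and use $4\sqrt2<6$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The hypothesis says that $e^{-2r\beta}=16\DK\Delta^2(1-\epsilon^{2\Delta})<1$. Since $q\le2(1-\epsilon^2)\le2(1-\epsilon^{2\Delta})$, we have
\[
\gamma\le\gamma\DK\le6\DK\Delta^2(1-\epsilon^{2\Delta})\le e^{-2r\beta}\le e^{-\beta}<1.
\]
Thus Theorem~\ref{thm:sharp} applies, and $(1-\gamma\DK)^{-1}\le(1-e^{-\beta})^{-1}$.

On a shortest path from $Q$ to $V\setminus K$, the next-to-last vertex lies in $\partial K$. Hence $d(Q,V\setminus K)\ge d(Q,\partial K)+1$, and this is trivially true if there is no such path. We conclude that
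\[
\tn{\widehat\pi_n-\pi_n}_Q\le\card(Q)
\left[4e^{-\beta}(1-\epsilon^{2\Delta})e^{-\beta d(Q,\partial K)}
+\frac{6\,\epsilon^{-4b}\epsilon_y^{-2b(\DK+1)}\DK}{(1-e^{-\beta})\sqrt J}\right].
\]
Each term is at most the corresponding term in Theorem~\ref{thm:main}.
\end{proof}

\end{document}
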